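# Fully Homomorphic Matrix Multiplication with One Plaintext Product, from Trapdoored Matrices, LWE and Obfuscation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trapdoored matrices let a client mask two matrices so that a server can multiply them with one ordinary matrix product. Before the result can be multiplied again, the client must return to remove the masks and apply new ones. We ask whether the server can do this by itself.

We show that it can, assuming subexponentially secure indistinguishability obfuscation, LWE and low-noise LPN. For every fixed ring $R=\mathbb Z/p\mathbb Z$ and every $\epsilon>0$, we construct a fully homomorphic encryption scheme in which multiplying two encrypted $n\times n$ matrices takes one plaintext $n\times n$ product over $R$, plus $n^{2+\epsilon}\mathrm{poly}(\lambda)$ time. The overhead is $1+o(1)$ if the plaintext routine has exponent above 2 and $n$ is a large enough polynomial in the security parameter $\lambda$. Assuming also subexponential Ring-LWE, multiplying a preprocessed encrypted matrix by an encrypted vector takes one plaintext matrix-vector product, plus $n^{4/3+\epsilon}\mathrm{poly}(\lambda)$ time. These results are asymptotic, and the public key has size $n^{2+\epsilon}\mathrm{poly}(\lambda)$.

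**Keywords:** Homomorphic Encryption, Trapdoored Matrix, Delegation, Obfuscation, LPN

## 1 Introduction

There are two main ways to hide a large linear-algebra computation from the server that runs it. Fully homomorphic encryption (FHE) [Gen09] handles any computation in one round, but replaces the server's arithmetic with more expensive arithmetic on ciphertexts. Additive masking leaves the server's arithmetic unchanged, but needs a client who can remove the masks.

Braverman and Newman [BN25] made the second approach efficient with *trapdoored matrices*, which are pseudorandom but have a secret fast multiplication algorithm. The client sends $A+Z$ and $B+Z'$, receives their product, and uses the trapdoors of $Z$ and $Z'$ to cancel the unwanted terms.

Most applications need many products in sequence, often with nonlinear steps between them. The client must then stay online and process every intermediate matrix. It is natural to ask whether this is inherent.

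> Can a server that holds only ciphertexts place its own intermediate results under fresh trapdoored masks, and so run all of its matrix products on the plaintext routine?

### 1.1 Our Contributions

We give a positive answer under subexponential assumptions that include indistinguishability obfuscation (iO). Our FHE scheme spends one plaintext product, over the same ring and in the same dimension, on each encrypted product (Theorem 1). Products may be interleaved with arbitrary Boolean gates, to any polynomial depth. To our knowledge, no FHE scheme with this property was known over any fixed ring, under any assumption.

The main tool is an *opening key*. It lets anyone turn an encryption of a long vector $x$ into the string $x+z$, together with an encryption of the seed of the pseudorandom mask $z$.

The obvious attempt is to obfuscate the client. A server can run an obfuscated client many times, so the mask must depend on all $n^2$ input ciphertexts. The standard proof then uses one hybrid per input. This forces a security parameter above $n^2$ and destroys the saving.

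We instead first compress the ciphertexts into a padded message and a short header that determines the pad. The obfuscated program sees only the header, and it outputs the difference between this pad and a trapdoored mask. Its input length is independent of $n$, which lets us obfuscate it at nearly linear cost.

Matrix-vector products raise a second problem. Precomputed batches of masks are unsafe, because a server can reuse them. We use a stateless variant of the *targeted* trapdoors of [BN25], and perform its table lookups by private information retrieval.

### 1.2 Related Work

Pseudorandom trapdoored matrices were introduced independently in [BN25] and [VZ25]. Further constructions appear in [BCH+25, BJN26]. The delegation protocols in this line of work involve the client in each successive product. Our matrix mask is the recursion of [VZ25], and our correction identities follow [BN25].

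On the FHE side, [GHS12] obtains polylogarithmic overhead for wide circuits. The closest results are reductions from encrypted to plaintext linear algebra [BCH+26, GL26]. With both operands encrypted, [BCH+26] uses four plaintext matrix products, or eight matrix-vector products, modulo a ciphertext modulus. It reaches one product when one operand is public and preprocessed. Those schemes are practical and use much weaker assumptions than ours. Their products, however, must have room for the encryption noise, and so are not products over a fixed ring such as $\mathbb F_2$.

We build on several known techniques.

- Compression to a header and a padded message comes from rate-1 FHE [BDGM19] and the rounding method of [DHRW16]. Split FHE [BDGM20] also exploits a short secret-dependent step in decryption.
- Obfuscating a garbling algorithm piece by piece follows [App14, BGL+15].
- Hybrids over all inputs, and obfuscated generation of an exponentially long key chain, follow [CLTV15] and use puncturing [SW14].
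- Transciphering [NLV11] turns stream-cipher ciphertexts into FHE ciphertexts. An opening key works in the opposite direction.

The new steps are the exchange of pads through the header, its combination with trapdoored masks, and the stateless targeted mask.

## 2 Fast Homomorphic Evaluation

Fix an integer $p\ge2$ and let $R=\mathbb Z/p\mathbb Z$. The server has two plaintext routines over $R$, which we treat as black boxes. $\mathsf{MatMul}$ multiplies two $n\times n$ matrices, and $\mathsf{MatVec}$ multiplies a stored $n\times n$ matrix by a vector. We want a scheme in which:

- each encrypted product makes one call to the corresponding routine;
- the remaining work is small compared with that call;
- keys, ciphertext size and decryption time do not depend on the computation.

Throughout, $\lambda$ is sufficiently large and $n$ is bounded by an arbitrary polynomial in $\lambda$. We write $\tilde O(t)$ for $t\cdot P(\lambda)$, where the polynomial $P$ may depend on $R$, $\epsilon$ and the assumptions, but **not on $n$ or on the computation**. Time is measured on a RAM. Circuit size counts inputs as well as gates, and each circuit below can be written down in time $\tilde O(\text{size})$.

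We write $X\approx_\ell Y$ if every nonuniform polynomial-size distinguisher has advantage at most $2^{-\ell}\lambda^{O(1)}$. By fixing the best step as advice, a chain of $2^a\lambda^{O(1)}$ hybrids with $\approx_\ell$ at each step gives $\approx_{\ell-a}$. A primitive is *subexponentially secure* if, for each polynomial $\ell\ge\lambda$, some parameter $\mathrm{poly}(\ell)$ achieves $\approx_\ell$.

## 3 Four Gates and One Scheme

**Definition 1 (Matrix circuit).** A matrix circuit has Boolean wires, groups of which encode vectors and matrices over $R$. It has four kinds of gates:

- a *Boolean* gate computes any function of two bits;
- a *Product* gate maps $A,B\in R^{n\times n}$ to $AB$;
- a *Load* gate stores a matrix $A\in R^{n\times n}$;
- an *Apply* gate maps $v\in R^n$ to $Av$, for a specified previously loaded $A$.

**Theorem 1.** *Assume subexponentially secure LPN over $R$, LWE and iO, as specified in Section 4. For Load and Apply gates, assume also subexponential Ring-LWE. For every $\epsilon\in(0,1)$ there is a semantically secure public-key encryption scheme that evaluates all polynomial-size matrix circuits without error, at the following costs.*

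| Gate | Plaintext calls | Additional time |
|---|---|---|
| Boolean | none | $\tilde O(1)$ |
| Product | one $\mathsf{MatMul}$ | $\tilde O(n^{2+\epsilon})$ |
| Load | one $\mathsf{MatMul}$ | $\tilde O(n^{2+\epsilon})$ |
| Apply | one $\mathsf{MatVec}$ | $\tilde O(n^{4/3+\epsilon})$ |

*Key generation depends only on $\lambda$ and $n$, and takes time $\tilde O(n^{2+\epsilon})$. Encryption and decryption take time $\tilde O(1)$ per bit. Evaluated ciphertexts may be evaluated on again.*

We record two consequences, under the same assumptions.

**Corollary 1.** *Fix $\delta>0$ and suppose that $\mathsf{MatMul}$ costs $M(n)\ge n^{2+\delta}$. There is a constant $c$ such that, for $n\ge\lambda^c$, a circuit with $t$ Product gates and at most $tn^{2+\delta/2}$ Boolean gates can be evaluated homomorphically in time $(1+o(1))\,tM(n)$. Likewise, if $\mathsf{MatVec}$ costs $V(n)\ge n^{4/3+\delta}$, each Apply gate costs $(1+o(1))V(n)$.*

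Thus, if matrix multiplication over $R$ requires time $n^{2+\delta}$, then encrypted multiplication matches the best plaintext algorithm, including its leading constant.

**Corollary 2.** *Let $G$ be any subexponentially secure pseudorandom generator with seed length $\tilde O(1)$, output in $R^{n\times n}$, and circuit size $\tilde O(n^2)$. After one key generation, a client can privately delegate any matrix circuit with $n\times n$ inputs and outputs in one round. For each input or output matrix:*

- *the client evaluates $G$ once, performs $n^2$ additions, and spends $\tilde O(1)$ further time;*
- *the communication is $n^2$ ring elements plus $\tilde O(1)$ bits;*
- *the server spends $\tilde O(n^2)$ time beyond the costs in Theorem 1.*

Suppose that $G$ runs in time $O(n^2)$, that the circuit is as in Corollary 1, and that it has $O(t)$ input and output matrices. Then, apart from key generation, this protocol is $(O(1),1+o(1))$-efficient in the terminology of [BN25].

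## 4 Hardness Assumptions and Standard Tools

Let $\mathcal D_\mu$ be the distribution that is uniform on $R$ with probability $\mu$ and is zero otherwise.

**LPN.** For all integers $D\ge2$ and all $\epsilon\in(0,1)$, we assume there is $\gamma>0$ with the following property. Let $L\in R^{Dk\times k}$ and $s\in R^k$ be uniform, and let $e\leftarrow\mathcal D_\mu^{Dk}$ with $\mu=k^{\epsilon-1}$. Then polynomial-size circuits distinguish $(L,Ls+e)$ from uniform with advantage at most $2^{-k^\gamma}$, for large $k$. This is a subexponential form of the assumption of [BN25], taken for every $\epsilon$.

**LWE.** We assume subexponentially secure LWE with subexponential modulus-to-noise ratio. This gives subexponentially secure garbled circuits and puncturable pseudorandom functions, which we denote by $F$. A key punctured at $x$ evaluates $F(K,\cdot)$ everywhere else and leaves $F(K,x)$ pseudorandom. Any randomized circuit can draw its coins from an $\tilde O(1)$-bit seed by running $F$ on a counter, at cost $\tilde O(1)$ per coin.

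LWE also gives our *base scheme*, which is the scheme of [GSW13] with bootstrapping [Gen09].

**Fact 1.** *There is a public-key bit encryption scheme with $\approx_{3\lambda}$ semantic security and secret keys $s\in\mathbb Z_q^\kappa$, where $q=p\Delta$ and $\kappa,\log q=\tilde O(1)$. It has a class of valid ciphertexts, which contains all fresh encryptions and on which decryption is always correct. For some integer $\beta$ with $1\le\beta\le2^{-\lambda}\Delta$:*

1. *Two fixed strings are valid encryptions of 0 and 1 under every key.*
2. *Given valid encryptions of two bits under $s$ and $s'$, and fresh encryptions of $s$ and $s'$ under a key $pk''$, one can compute a valid encryption under $pk''$ of any function of the two bits.*
3. *Given valid encryptions under $s$ of the bits of $x\in R$, one can compute $(u,b)$ with $b=\langle s,u\rangle+\Delta x+e \pmod q$ and $|e|\le\beta$.*
4. *LWE in dimension $\kappa$ modulo $q$ is $\approx_{3\lambda}$-secure for an error distribution bounded by $\beta$.*

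*All of these algorithms take time $\tilde O(1)$.*

Item 3 is the linear decrypt-and-multiply property of [BDGM19]. Evaluating decryption increases the noise only quasipolynomially, so a modulus $q=2^{\Theta(\lambda)}$ provides the stated margin. We make no circular-security assumption.

**Ring-LWE.** We use this only through doubly efficient private information retrieval (PIR) [LMW23]. Their reduction runs in polynomial time, so subexponential Ring-LWE gives the following.

**Fact 2.** *For every $\epsilon>0$, an $N$-bit database can be preprocessed deterministically in time $\tilde O(N^{1+\epsilon})$ to support private lookups. A query and its decoding state are generated from $N$ and an index alone. Generating, answering and decoding a query each take time $\tilde O(1)$, and decoding is always correct. Queries for any two indices are subexponentially indistinguishable.*

**Obfuscation.** We assume subexponentially secure, perfectly correct iO for circuits; see [JLS21]. Its overhead may be any polynomial. The next lemma removes this overhead for short inputs. It is essentially known [App14, BGL+15], but we need the obfuscator itself to be a small circuit, so we include a proof.

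**Lemma 1.** *Let $C(\theta,x)$ be a public circuit of size $S$, with $x\in\{0,1\}^a$, and let $a,\ell=\tilde O(1)$. There is a randomized circuit $\mathsf{Obf}$ of size $\tilde O(S)$ such that $C(\theta,x)$ can be computed from $\mathsf{Obf}(\theta)$ and $x$ in time $\tilde O(S)$. If $C(\theta_0,\cdot)=C(\theta_1,\cdot)$, then $\mathsf{Obf}(\theta_0)\approx_\ell\mathsf{Obf}(\theta_1)$.*

*Proof.* Instantiate all primitives with security $\approx_{\ell+a}$. A perfectly correct Yao garbling of $C$ on input $(\theta,x)$ has $O(S)$ pieces: input labels, gate tables and output tables. Its coins consist of one block per wire. Each piece depends on at most three blocks and at most one bit of $(\theta,x)$. Garblings of two inputs with the same output are indistinguishable [LP09].

Choose a puncturable key $K_w$ for each wire $w$. For each piece, apply iO to the circuit of size $\tilde O(1)$ that, on input $x$, computes that piece using the blocks $F(K_w,x)$. To evaluate, run all of these programs on $x$ and evaluate the resulting garbled circuit.

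For $0\le x^*\le 2^a$, consider the hybrid that uses $\theta_1$ on inputs $x<x^*$ and $\theta_0$ on the rest. To pass from $x^*$ to $x^*+1$, first puncture every key at $x^*$ and hardwire each program's output there. Next replace the blocks $F(K_w,x^*)$ by uniform ones. The hardwired outputs now form a fresh garbling on $(\theta_0,x^*)$. Replace it by a garbling on $(\theta_1,x^*)$, and undo the first two changes. In total there are $O(2^aS)$ steps. ∎

When we obfuscate a program, $\theta$ consists of its constants. We include from the start the slots that the security proof uses: a threshold, punctured keys, a hardwired public key and one hardwired output. This preserves size up to $\tilde O(\cdot)$.

Finally, suppose a matrix with both dimensions at most $N$ is given as a list of at most $N$ entries. A circuit of size $\tilde O(N)$ multiplies it by a vector. It sorts by column to fetch the vector's entries, then sorts by row to add the products [Bat68]. Sorting also converts a dense array into such a list at nearly linear cost.

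## 5 Masks for Fast Linear Algebra

Set $a=(\kappa+1)\lceil\log_2 q\rceil$, which will be the header length, and set $\ell=3\lambda+a$. Both depend only on the base scheme.

**Definition 2 (Mask).** A mask of length $m$ consists of a random public parameter $pp$ and a circuit $G(pp,\sigma)=(z,\tau)$. Here $\sigma$ is a uniform $\tilde O(1)$-bit seed, $z\in R^m$, and $\tau$ is a *hint*. We require
$$(pp,z,\tau)\approx_\ell(pp,U,\tau),$$
where $U$ is uniform on $R^m$ and independent of $(pp,\tau)$. The *size* of the mask is the size of $G$.

We describe masks using true randomness, which is then derived from $\sigma$. Let $D=\lceil2^{1/\epsilon}\rceil$. Choose $\nu=\tilde O(1)$ with $\nu^\epsilon\ge3\ell$, large enough that LPN with $Dk$ or $3k$ samples is $\approx_\ell$-secure for $k\ge\nu$. We may assume $n\ge\max(2\nu,16)$. Otherwise $n=\tilde O(1)$, and every gate can be expanded into Boolean gates.

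### 5.1 A Matrix Mask

**Lemma 2.** *There is a mask $Z\in R^{n\times n}$ of size $\tilde O(n^{2+\epsilon})$, with no public parameter or hint. A circuit of size $\tilde O(n^2)$ computes a trapdoor from the seed. Given the trapdoor, circuits of size $\tilde O(n^{1+\epsilon})$ compute $v\mapsto Zv$ and $v\mapsto Z^\top v$.*

*Proof.* Let $k_t=\nu D^t$. Take $Z_0$ uniform in $R^{\nu\times\nu}$, and put
$$Z_{t+1}=LH+E.$$
Here $L$ is a column of $D$ copies of $Z_t$ and $H$ is a row of $D$ copies, with all copies independent. The entries of $E$ are drawn from $\mathcal D_\mu$ with $\mu=k_t^{\epsilon-1}$. Let $Z$ be the top-left $n\times n$ corner of the first $Z_t$ with $k_t\ge n$.

Zero out any column of $E$ that has weight above $2Dk_t^\epsilon$. By a Chernoff bound, this affects a given column with probability at most $e^{-\ell}$. If $L$ and $H$ are uniform, LPN lets us replace the columns of $LH+E$ by uniform ones, one at a time. Doing so from the bottom of the recursion upward takes polynomially many steps, so $Z\approx_\ell U$.

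The trapdoor consists of the base matrices and the lists of noise entries. The cost $c_t$ of applying $Z_t$ or its transpose satisfies
$$c_0=O(\nu^2),\qquad c_{t+1}\le2Dc_t+\tilde O(k_t^{1+\epsilon}).$$
Since $2D\le D^{1+\epsilon}$, we get $c_t=\tilde O(k_t^{1+\epsilon})$. Since $2D\le D^2$, sampling all noise matrices densely and converting them to lists costs $\tilde O(n^2)$. We obtain $Z$ itself by applying it to the $n$ unit vectors. ∎

### 5.2 A Stateless Targeted Mask

For vectors we need a mask $z$ such that $Mz$ is cheap for a preprocessed matrix $M$. As in [BN25], $z$ will be a sparse combination of public columns whose products with $M$ are tabulated.

There are two new constraints. The columns must have a short description, since they will be stored in an obfuscated circuit. The server must also read the table without learning which columns were chosen.

**Lemma 3.** *There is a mask $z\in R^n$ of size $\tilde O(n^{4/3+\epsilon})$ with the following properties.*

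1. *Given $pp$, any public $M\in R^{n\times n}$ can be preprocessed with one $\mathsf{MatMul}$ call and $\tilde O(n^{2+\epsilon})$ further time.*
2. *From the preprocessed matrix and a hint $\tau$, one can compute an answer string in time $\tilde O(n^{4/3+\epsilon})$.*
3. *A circuit of size $\tilde O(n^{4/3+\epsilon})$ computes $Mz$ from the answer string and the seed.*

*Proof.* Let $k=\max(\nu,\lceil n^{2/3}\rceil)$, $g=\lceil n/2k\rceil$ and $\mu=k^{\epsilon-1}$. Since $2k\le n$, we have $gk\le n$. The public parameter is a uniform $H\in R^{2k\times k}$. Let $J$ consist of the first $n$ rows of $I_g\otimes H$, and put
$$W=[\,J\mid I_n\,]\in R^{n\times N},\qquad N=gk+n\le2n.$$

Sample $e\leftarrow\mathcal D_\mu^N$. Replace it by zero if its weight exceeds $w=\lceil2\mu N\rceil=O(n^{1/3+\epsilon})$, which happens with probability at most $e^{-\ell}$. List its nonzero entries, padding the list to length $w$ with zero values. Output $z=We$, and let $\tau$ consist of PIR queries for the $w$ listed positions.

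*Size.* View the first $gk$ coordinates of $e$ as a sparse $g\times k$ matrix, and multiply it by each of the $2k$ rows of $H$. The total cost is $\tilde O(k(k+g+w)+n)=\tilde O(n^{4/3+\epsilon})$.

*Security.* Split an LPN instance with $3k$ samples into $(L_1,b_1)$, with $k$ rows, and $(L_2,b_2)$, with $2k$ rows. The matrix $L_1$ is invertible with probability at least a positive constant depending on $p$. In that case $H=-L_2L_1^{-1}$ is uniform.

If $b_i=L_is+e_i$, then $b_2+Hb_1=He_1+e_2$. If the $b_i$ are uniform, then $b_2+Hb_1$ is uniform. Hence $(H,He_1+e_2)\approx_\ell(H,U)$, and a hybrid over the $g$ blocks gives $(H,z)\approx_\ell(H,U)$. Writing $\tau_0$ for $w$ fresh queries to a fixed position, we conclude that
$$(H,z,\tau)\approx_\ell(H,z,\tau_0)\approx_\ell(H,U,\tau_0)\approx_\ell(H,U,\tau).$$

*Targeting.* Compute $MW=[\,MJ\mid M\,]$ with one call, padding $J$ with zero columns. Preprocess each of the $n$ rows of $MW$ for PIR, using one database per bit of a ring element. Queries do not depend on the database, so each query in $\tau$ can be answered against every row. This takes time $\tilde O(nw)$.

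The seed determines $e$ and the decoding states. A circuit of size $\tilde O(nw)$ therefore recovers the $w$ selected columns of $MW$ and combines them into $(MW)e=Mz$. ∎

## 6 Opening a Ciphertext under a Mask

### 6.1 Packing

We first compress many ciphertexts into a padded message and a short header. This is the compression of [BDGM19], arranged in a tree so that it takes nearly linear time.

**Lemma 4.** *For polynomially bounded $m$, a randomized circuit of size $\tilde O(m)$ maps a base secret key $s$ to a public packing key and a secret $T$, such that:*

1. *From the packing key and valid encryptions of $x\in R^m$ under $s$, one can compute in time $\tilde O(m)$ a header $h\in\{0,1\}^a$ and the vector $y=x+\mathsf{Pad}(T,h)$. Here $\mathsf{Pad}$ is a circuit of size $\tilde O(m)$.*
2. *For every fixed $s$, the packing key is $\approx_{3\lambda}$ uniform.*

*Proof.* Pad $x$ with zeros so that $m=2^d$. Let $\kappa'=2\kappa\lceil\log_2q\rceil$. Let $\Gamma\in\mathbb Z_q^{2\kappa\times\kappa'}$ be the matrix that recovers a vector from its binary expansion, so that $\Gamma\,\mathrm{bits}(u)=u$.

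Put $T_0=s^\top$. Choose $T_t\in\mathbb Z_q^{2^t\times\kappa}$ uniformly for $1\le t\le d$, and set $T=T_d$. For each $0\le t<d$, the packing key contains a uniform $P_t\in\mathbb Z_q^{\kappa\times\kappa'}$ and
$$Q_t=T_{t+1}P_t+E_t-\begin{pmatrix}T_t&0\\0&T_t\end{pmatrix}\Gamma,$$
where $E_t$ is LWE noise.

For item 2, note that $T_d$ occurs only in $Q_{d-1}$. Applying LWE to each row replaces $Q_{d-1}$ by a uniform matrix. After this, $T_{d-1}$ occurs only in $Q_{d-2}$, and we continue downward.

For item 1, call $(u,b)$ a *$t$-block* for $x'\in R^{2^t}$ if
$$b=T_tu+\Delta x'+e,\qquad\|e\|_\infty\le(1+t\kappa')\beta.$$
Fact 1 gives a 0-block for each coordinate of $x$. Given $t$-blocks $(u_1,b_1)$ and $(u_2,b_2)$, let $f=\mathrm{bits}(u_1;u_2)$. Then
$$\bigl(P_tf,\ (b_1;b_2)+Q_tf\bigr)$$
is a $(t+1)$-block for the concatenation of their messages: the terms in $T_t$ cancel, and $\|E_tf\|_\infty\le\kappa'\beta$. Each layer of merges costs $\tilde O(m)$. We end with a $d$-block $(u,b)$ for $x$, whose error is at most $\beta'=(1+d\kappa')\beta$.

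It remains to remove the error. For large $\lambda$ we have $(m+1)(2\beta'+1)\le\Delta$. The shifts $\rho=j(2\beta'+1)$, for $0\le j\le m$, are therefore at least $2\beta'+1$ apart modulo $\Delta$. For each coordinate $i$, at most one of them puts $b_i+\rho$ within $\beta'$ of a multiple of $\Delta$. So some shift does this for no coordinate, and we can find it in time $\tilde O(m)$.

Using representatives in $[0,q)$, define coordinatewise
$$h=(u,\rho),\qquad y=\Bigl\lfloor\frac{b+\rho}{\Delta}\Bigr\rfloor,\qquad\mathsf{Pad}(T,h)=\Bigl\lfloor\frac{Tu+\rho}{\Delta}\Bigr\rfloor.$$
By the choice of $\rho$, subtracting $e$ from $b$ does not change $y$. Since $b-e=Tu+\Delta x$ modulo $p\Delta$, we get $y=x+\mathsf{Pad}(T,h)$ in $R^m$. ∎

### 6.2 Exchanging the Pad

We know of no fast way to multiply by the pad of Lemma 4. The following protocol replaces it with any mask $G$ of length $m$ and size $S$.

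> **Protocol 1: Opening**
>
> **$\mathsf{OpenKey}(pp,s,pk')$:**
> 1. Generate a packing key for $s$, with secret $T$.
> 2. Sample a puncturable key $K$, and encrypt it under $pk'$.
> 3. Using Lemma 1, let $\Omega$ be an obfuscation of
> $$h\mapsto\bigl(z-\mathsf{Pad}(T,h),\ \tau\bigr),\qquad\text{where }(z,\tau)=G(pp,F(K,h)).$$
> 4. Output the packing key, the encryption of $K$, and $\Omega$.
>
> **Opening encryptions of $x$ under $s$:**
> 1. Pack them to obtain $(h,y)$.
> 2. Run $\Omega(h)$, and add its first output to $y$.
> 3. Return $x+z$, $\tau$ and $h$.

Both $F$ and $\Omega$ are instantiated with security $\approx_\ell$. The algorithm $\mathsf{OpenKey}$ is a randomized circuit of size $\tilde O(S)$, and opening takes time $\tilde O(S)$.

Two inputs with the same header receive the same mask, which reveals their difference. But that difference is already visible after packing, so packing alone must make such collisions useless. The following proof makes this precise without any further check on the server.

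**Lemma 5.** *For every fixed $s$, and fresh $pp$ and $pk'$,*
$$(pp,pk',\mathsf{OpenKey}(pp,s,pk'))\approx_{3\lambda}(pp,pk',\mathsf{OpenKey}(pp,0,pk')).$$

*Proof.* We transform the left side into a distribution that does not depend on $s$. The same steps apply to the right side.

First replace the encryption of $K$ by an encryption of zeros. This is valid because the secret key for $pk'$ is never used.

Next, for $0\le h^*\le2^a$, let $\Omega_{h^*}$ be an obfuscation of the program that outputs $(z,\tau)$ when $h<h^*$, and $(z-\mathsf{Pad}(T,h),\tau)$ otherwise. We pass from $h^*$ to $h^*+1$ in four steps.

1. Puncture $K$ at $h^*$ and hardwire the output there. The function is unchanged, so Lemma 1 applies.
2. Compute the hardwired output from a uniform seed instead of $F(K,h^*)$. This is valid because only the punctured key is used elsewhere.
3. Remove the pad from the hardwired output. The pad is independent of $pp$ and of the seed, so Definition 2 gives, even for known $T$,
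$$(pp,z-\mathsf{Pad}(T,h^*),\tau)\approx_\ell(pp,U,\tau)\approx_\ell(pp,z,\tau).$$
4. Restore the seed $F(K,h^*)$ and the unpunctured key.

There are $O(2^a)$ steps in all, and $\ell-a=3\lambda$. The final program's output does not depend on $T$, so one more use of Lemma 1 erases $T$ from it.

The secret $T$ now occurs only in the packing key. By Lemma 4 we may replace that key by a uniform one, and nothing that remains depends on $s$. ∎

The base scheme and the packing key are used only outside the hybrid over headers. This is why the header can be shorter than the security parameter $\ell$ of the mask.

## 7 A Fully Homomorphic Scheme for Matrix Circuits

### 7.1 Scheme Structure

An opening key for $s$ encrypts $K$ under a different key $pk'$. To avoid a key cycle we use $2^\lambda$ *levels* of keys, and let information flow only upward. We connect every pair of levels, so that stored ciphertexts need no maintenance while the rest of the computation advances.

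There are three kinds of link from $s$ to $pk'$:

- $\mathsf{Link}_0(s,pk')$ is a bitwise encryption of $s$ under $pk'$.
- $\mathsf{Link}_1(s,pk')$ is an opening key for the mask of Lemma 2.
- $\mathsf{Link}_2(s,pk')$ is an opening key for the mask of Lemma 3. It is omitted if Load and Apply gates are not needed.

Each takes its coins from a short seed.

> **Protocol 2: Homomorphic Matrix Circuits**
>
> **Key generation:**
> 1. Sample $pp$ and puncturable keys $K^*,K_0,K_1,K_2$.
> 2. For $0\le i<2^\lambda$, define $(pk_i,s_i)$ to be the base key pair generated with coins $F(K^*,i)$.
> 3. For each $c$, use Lemma 1 to obtain an obfuscation $\Pi_c$ of
> $$(i,j)\mapsto\begin{cases}\mathsf{Link}_c\bigl(s_i,pk_j;F(K_c,(i,j))\bigr)&\text{if }i<j,\\ \bot&\text{otherwise.}\end{cases}$$
> 4. Publish $pk_0$, $pp$ and the programs $\Pi_c$. The secret key is $K^*$.
>
> **Encryption and decryption:** A ciphertext is a level $i$ together with a valid base ciphertext under $s_i$. Encrypt at level 0. To decrypt, derive $s_i$ from $K^*$. Public values enter at level 0 by Fact 1(1).
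>
> **Boolean gate:** For inputs at levels $i$ and $i'$, set $j=1+\max(i,i')$. Compute $\Pi_0(i,j)$ and $\Pi_0(i',j)$, and apply Fact 1(2).
>
> **$\mathsf{Open}_c(x)$:**
> 1. Let $i$ be one more than the highest level of a bit of $x$. Move each bit directly to level $i$, using $\Pi_0$ and an identity gate.
> 2. Run Protocol 1 with the key $\Pi_c(i,i+1)$, obtaining $x+z$, $\tau$ and $h$ in the clear.
> 3. From the encryption of $K$, compute an encryption of the seed $F(K,h)$ using Boolean gates.
>
> **Product of $A$ and $B$:**
> 1. Use $\mathsf{Open}_1$ to obtain $\hat A=A+Z$ and $\hat B=B+Z'$.
> 2. Compute $\hat A\hat B$ with $\mathsf{MatMul}$.
> 3. Using Boolean gates, compute both trapdoors and then $\hat A\hat B-Z\hat B-AZ'$.
>
> **Load $A$:**
> 1. Use $\mathsf{Open}_1$ to obtain $\hat A=A+Z$.
> 2. Using Boolean gates, compute and store the encrypted trapdoor of $Z$.
> 3. Preprocess $\hat A$ as in Lemma 3.
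>
> **Apply $A$ to $v$:**
> 1. Use $\mathsf{Open}_2$ to obtain $\hat v=v+z$ and $\tau$.
> 2. In the clear, compute $\hat A\hat v$ with $\mathsf{MatVec}$, and compute the answer string for $\tau$.
> 3. Using Boolean gates, compute $\hat Az$, $Zv$, and then $\hat A\hat v-\hat Az-Zv$.

The pseudorandom functions and obfuscations introduced in key generation have security $\approx_{3\lambda}$.

### 7.2 Security and Correctness Guarantees

Every component is correct for all choices of coins, and a polynomial-size computation uses fewer than $2^\lambda$ levels. Correctness therefore follows from the identities
$$\hat A\hat B=AB+Z\hat B+AZ',\qquad\hat A\hat v=Av+Zv+\hat Az.$$
Outputs are again valid ciphertexts, so they can be used in further evaluations.

**Theorem 2.** *Under the assumptions of Theorem 1, Protocol 2 is semantically secure.*

*Proof.* The adversary sees the public key and an encryption of one bit under $pk_0$. Order the pairs $i<j$ by decreasing $i$, breaking ties by $j$. We process them in this order, changing each $\Pi_c$ so that it uses $0$ in place of $s_i$ on every processed pair. A single threshold describes the set of processed pairs.

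Consider the step for $(i,j)$. Since $j>i$, every pair $(j,j')$ has already been processed. No output of any program therefore uses $s_j$. We proceed as follows.

1. Puncture $K^*$ at $j$, and each $K_c$ at $(i,j)$. Hardwire $pk_j$ and the outputs at $(i,j)$. The functions are unchanged, so Lemma 1 applies.
2. Generate $pk_j$ and the hardwired links with uniform coins. This is valid by the security of the punctured keys and of the seed expansion.
3. Replace each hardwired $\mathsf{Link}_c(s_i,pk_j)$ by $\mathsf{Link}_c(0,pk_j)$, one value of $c$ at a time. For $c=0$ this is semantic security of the base scheme, and otherwise it is Lemma 5.
4. Undo steps 2 and 1.

In step 3, the reduction fixes the punctured keys. They determine $s_i$ and $pk_0$, because $j\ne i$ and $j\ne0$. Given $pp$, $pk_j$ and the challenge link, it can then generate the other links, the programs and the challenge ciphertext.

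There are fewer than $2^{2\lambda}$ pairs, and each step is $\approx_{3\lambda}$. The first and last hybrids are thus $\approx_\lambda$.

In the last hybrid, no program output uses $s_0$ or $pk_0$. Puncture $K^*$ at 0 and generate $pk_0$ with uniform coins. Security of the base scheme now hides the encrypted bit. ∎

The evaluator computes every masked value and hint from the public key and the ciphertexts. Theorem 2 therefore covers a server that opens arbitrary ciphertexts arbitrarily often.

### 7.3 Performance

*Proof of Theorem 1.* Correctness and security were shown above, so only the costs remain. By Lemmas 1–4, the three links are computed by circuits of sizes
$$\tilde O(1),\qquad\tilde O(n^{2+\epsilon}),\qquad\tilde O(n^{4/3+\epsilon}).$$
The programs $\Pi_c$ have $2\lambda$ input bits. By Lemma 1, creating or running $\Pi_c$ obeys the corresponding bound. This gives the costs of key generation, of Boolean gates and of $\mathsf{Open}_c$. Encryption and decryption use only the base scheme and one evaluation of $F$.

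A Product gate performs two openings and computes two trapdoors. It then applies $Z$ to the $n$ columns of $\hat B$, and $Z'^\top$ to the $n$ rows of $A$. By Lemma 2 this takes $\tilde O(n^{2+\epsilon})$ Boolean gates.

A Load gate performs one opening, one trapdoor computation and the preprocessing of Lemma 3. This takes time $\tilde O(n^{2+\epsilon})$ and one $\mathsf{MatMul}$ call.

An Apply gate spends $\tilde O(n^{4/3+\epsilon})$ on the opening, the answer string and $\hat Az$, by Lemma 3. It spends $\tilde O(n^{1+\epsilon})$ on $Zv$, by Lemma 2. ∎

*Proof of Corollary 1.* Take $\epsilon=\min(\delta/2,1/2)$. All work outside the plaintext calls totals $\tilde O(tn^{2+\delta/2})$. The hidden polynomial in $\lambda$ is $o(n^{\delta/2})$ once $c$ is large enough. The argument for Apply gates is the same. ∎

*Proof of Corollary 2.* Instantiate $G$ with security $\approx_\ell$. It is then a mask of size $\tilde O(n^2)$, and we add a fourth kind of link for it. The proof of Theorem 2 is unchanged.

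For each input $X$, the client chooses a seed $\sigma$ and sends $X+G(\sigma)$ with an encryption of $\sigma$. The server removes the mask homomorphically and evaluates the circuit. It opens each output under $G$, and returns the masked matrix with its encrypted seed. The client decrypts the seed and subtracts the mask.

For privacy, first replace the encrypted input seeds by encryptions of zeros, and then replace each $G(\sigma)$ by a uniform matrix. The client's message is now independent of its inputs. ∎

As usual for FHE, this protects the client's message. It does not certify the result, and it assumes that the client does not reveal what it decrypts.

## 8 Conclusion and Further Questions

Under the assumptions of Section 4, trapdoored masking does not need a client in the loop. A server can remask its own intermediate results, and each encrypted product then costs one plaintext product plus an additive term. The construction nests obfuscation and bootstraps every Boolean gate, so it is far from practical.

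The main question is whether obfuscation can be removed. We used it to exchange one pad for an arbitrary mask, whereas the application needs only *some* rate-1 homomorphic scheme whose pads are trapdoored matrices. Two quantitative questions also remain. Our public key has size $\tilde O(n^{2+\epsilon})$, in part because the proof hardwires an entire mask. The exponent $4/3$ for Apply gates comes from storing the LPN matrix inside the obfuscated program. We do not know whether either is necessary.
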